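# Sharp convergence conditions for the fixed point algorithm for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando proved that the fixed point algorithm for quasi-equilibria converges linearly under monotonicity and Lipschitz conditions on the bifunction, provided that the regularized minima depend on the constraints with a small Lipschitz constant. We keep their algorithm and assumptions, but let the regularization parameter of the algorithm differ from the one for which that constant is known. We compute the exact worst-case one-step factor for every pair of parameters. When the moduli of convexity and monotonicity have a positive sum, this gives an explicit threshold for the constant. Below it the solution is unique and the algorithm converges linearly with an explicit parameter, while above it both existence and uniqueness can fail. No differentiability is needed. If the Lipschitz behaviour of minima is required only at a solution, the same factor is the exact worst-case asymptotic rate for every parameter.

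**Keywords.** Quasi-equilibrium problem, fixed point algorithm, linear convergence, worst-case rate.

## 1 Introduction

The subject of this paper is the *quasi-equilibrium problem*

$$\text{find } \bar x\in C(\bar x)\quad\text{s.t.}\quad f(\bar x,y)\ge 0\quad\text{for all } y\in C(\bar x).\tag{QEP}$$

As standing assumptions, $C:\mathbb R^n\rightrightarrows\mathbb R^n$ has nonempty closed convex values, $f$ is continuous with $f(x,x)=0$, and all the functions $f(x,\cdot)-\tau\|\cdot\|^2/2$ are convex for some $\tau\ge0$. Hence the point

$$y_\alpha(x,z)=\arg\min\{f(x,y)+\alpha\|y-x\|^2/2\ :\ y\in C(z)\}$$

is well defined for every $\alpha>-\tau$.

**Fixed point algorithm**

---

0. Pick $x^0\in\mathbb R^n$ and $\alpha>-\tau$, and let $k=0$.
1. Compute $x^{k+1}=y_\alpha(x^k,x^k)$.
2. Increase $k$ by one and return to Step 1.

---

Bigi and Passacantando [2, Theorem 3.1] assume that the maps $\nabla_2f(\cdot,y)$ are $\nu$-monotone and $L$-Lipschitz, and that the maps $y_\beta(x,\cdot)$ are $\Lambda$-Lipschitz for some $\beta>-\tau$. They prove that (QEP) has a unique solution, to which the algorithm with $\alpha=\beta$ converges at the rate $\Lambda+r_1(\beta)$, whenever

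$$\Lambda<1-r_1(\beta).\tag{1}$$

Here $r_1$ is the rate for a fixed feasible set, recalled in (2).

More is known for quasi-variational inequalities (QVIs), where $f(x,y)=\langle F(x),y-x\rangle$, if the projection of each point on $C(z)$ is $\lambda$-Lipschitz in $z$. The best case of (1) is then the condition $\lambda<1-\sqrt{1-\nu^2/L^2}$ of Noor and Oettli [5], also used in [7]. Nesterov and Scrimali [4] reached $\lambda<\nu/L$ by solving a sequence of variational inequalities. Wachsmuth [6] showed that this bound is sharp for uniqueness, and enlarged it for gradient operators and translated sets. Further algorithms for translated sets are studied in [1, 3]. These results do not settle the setting of [2]. Applying them to the operator $x\mapsto\nabla_2f(x,x)$ requires the condition on projections and an upper bound on the curvature of $f(x,\cdot)$, and neither is assumed in [2, Theorem 3.1].

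We determine how far that theorem can be pushed under its own assumptions. The main point is to run the algorithm with $\alpha\ne\beta$, although nothing is assumed on $y_\alpha(x,\cdot)$.

- Theorem 3.1 gives existence, uniqueness and linear convergence whenever an explicit factor $\rho(\alpha)$ is below one. The choice $\alpha=\beta$ returns the rate of [2].
- If $\tau+\nu>0$, which (1) also requires, Theorem 3.2 replaces (1) by $\Lambda<\kappa$. For $\beta\ge0$ the threshold is
$$\kappa=\frac{2(\tau+\nu)}{\sqrt{(\beta+2\tau)^2+2(\beta+2\tau)\nu+L^2}+\sqrt{\beta^2-2\beta\nu+L^2}},$$
and $\alpha=(\tau+\nu)/\kappa^2-\tau$ gives a rate of at most $\sqrt{1-\kappa^2+\Lambda^2}$.
- Theorem 3.3 shows that $\rho(\alpha)$ is the best possible one-step factor. It also shows that for every $\Lambda>\kappa$ there are problems with no solution, so no other algorithm can have a larger threshold.
- Theorem 4.1 requires the Lipschitz behaviour of minima only at a solution. In this larger class, which includes the anchor solutions of [2], $\rho(\alpha)$ is the exact worst-case asymptotic rate for every $\alpha$.

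## 2 Monotonicity and Lipschitz assumptions

Let $|\nu|\le L$ and write $\phi_{u,v}=f(u,\cdot)-f(v,\cdot)$. We use two assumptions on these differences:

**(MD)** $\phi_{u,v}(y+t(u-v))-\phi_{u,v}(y)\ge t\nu\|u-v\|^2$ for all $u,v,y\in\mathbb R^n$ and $t\ge0$;

**(LD)** $\phi_{u,v}$ is Lipschitz continuous with constant $L\|u-v\|$ for all $u,v\in\mathbb R^n$.

If every $f(x,\cdot)$ is continuously differentiable, they say exactly that the maps $\nabla_2f(\cdot,y)$ are $\nu$-monotone and $L$-Lipschitz. These are the assumptions (MG) and (LG) of [2]. Moreover, (MD) and (LD) are unaffected by adding $h(y)-h(x)$ to $f$, even for a nonsmooth convex function $h$.

For $\alpha>-\tau$ we set

$$R(\alpha)=\begin{cases}\sqrt{\alpha^2-2\alpha\nu+L^2}&\text{if }\alpha\ge0,\\ L-\alpha&\text{if }\alpha<0,\end{cases}\qquad r_1(\alpha)=\frac{R(\alpha)}{\alpha+\tau}.\tag{2}$$

**Proposition 2.1.** *Let $\alpha>-\tau$.*

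*a) If (MD) and (LD) hold, then $\phi_{u,v}-\alpha\langle u-v,\cdot\rangle$ is Lipschitz continuous with constant $R(\alpha)\|u-v\|$.*

*b) $x=y_\alpha(x,z)$ if and only if $x\in C(z)$ and $f(x,y)\ge0$ for all $y\in C(z)$. In particular, this property does not depend on $\alpha$.*

*Proof.* a) Let $e=u-v$. By Rademacher's theorem, $\phi_{u,v}$ has a gradient $g$ at almost every point. The assumptions give $\|g\|\le L\|e\|$ and $\langle g,e\rangle\ge\nu\|e\|^2$. Thus $\|g-\alpha e\|\le R(\alpha)\|e\|$, by expanding the square if $\alpha\ge0$ and by the triangle inequality otherwise. The claim follows, since the best constant of a Lipschitz function on $\mathbb R^n$ is the essential supremum of the norm of its gradient.

b) The convex functions $f(x,\cdot)$ and $f(x,\cdot)+\alpha\|\cdot-x\|^2/2$ have the same directional derivatives at $x$. Hence $x$ minimizes one of them over $C(z)$ if and only if it minimizes the other. □

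## 3 Convergence under (LB)

### 3.1 Behaviour of minima with two parameters

The following assumption was introduced in [2].

**Assumption (LB):** there are $\beta>-\tau$ and $\Lambda\ge0$ such that $\|y_\beta(x,z)-y_\beta(x,z')\|\le\Lambda\|z-z'\|$ for all $x,z,z'\in\mathbb R^n$.

From now on $\beta$ is the parameter of the assumption, $\alpha$ is the parameter of the algorithm, and

$$a=\alpha+\tau>0,\qquad b=\beta+\tau>0.$$

For $r,\ell\ge0$ define

$$\Phi(r,\ell)=\max\left\{\sqrt{\Big(\frac{r+bs}{a}\Big)^2+t^2}\ :\ s^2+t^2\le\ell^2\right\}.\tag{3}$$

The maximum is attained with $s\ge0$. Therefore $\Phi$ is nondecreasing in each variable. It is also positively homogeneous and satisfies $\Phi(r,\ell)\ge\max\{r/a,\ell\}$.

**Lemma 3.1.** *If $(a^2-b^2)\ell\le br$, then $s=\ell$ is optimal in (3) and $\Phi(r,\ell)=(r+b\ell)/a$. Otherwise $s=br/(a^2-b^2)$ is optimal and*

$$\Phi(r,\ell)=\sqrt{\ell^2+r^2/(a^2-b^2)}.$$

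*The last expression is an upper bound for $\Phi(r,\ell)$ whenever $a>b$.*

*Proof.* We have to maximize $(r+bs)^2/a^2+\ell^2-s^2$ over $s\in[0,\ell]$. The derivative is $2[br-(a^2-b^2)s]/a^2$, which is nonnegative on $[0,\ell]$ in the first case. If $a>b$, the function is concave and its maximum over $\mathbb R$ is $\ell^2+r^2/(a^2-b^2)$, attained at $s=br/(a^2-b^2)$. In the second case $a>b$ and this point lies in $[0,\ell]$. □

The next proposition compares two minima over the same set that have different centres and different parameters.

**Proposition 3.1.** *Suppose that (MD) and (LD) hold and $\alpha,\beta>-\tau$. Then all $x,\xi,z\in\mathbb R^n$ satisfy*

$$\|y_\alpha(x,z)-y_\alpha(\xi,z)\|\le r_1(\alpha)\|x-\xi\|,\tag{4}$$

$$\|y_\alpha(x,z)-\xi\|\le\Phi\big(R(\alpha)\|x-\xi\|,\ \|y_\beta(\xi,z)-\xi\|\big).\tag{5}$$

*Proof.* Consider

$$p(y)=f(x,y)+\frac\alpha2\|y-x\|^2,\qquad q(y)=f(\xi,y)+\frac\beta2\|y-\xi\|^2,$$

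and their minimizers $y^+=y_\alpha(x,z)$ and $\hat y=y_\beta(\xi,z)$ over $C(z)$. Put $v=y^+-\hat y$, $w=\hat y-\xi$ and $r=R(\alpha)\|x-\xi\|$. Strong convexity gives

$$p(\hat y)\ge p(y^+)+\frac a2\|v\|^2,\qquad q(y^+)\ge q(\hat y)+\frac b2\|v\|^2.$$

Up to an additive constant,

$$(p-q)(y)=\phi_{x,\xi}(y)-\alpha\langle x-\xi,y\rangle+\frac{a-b}2\|y-\xi\|^2.$$

Adding the two inequalities and using Proposition 2.1 a), we get

$$\frac{a+b}2\|v\|^2\le(p-q)(\hat y)-(p-q)(y^+)\le r\|v\|+\frac{a-b}2\big(\|w\|^2-\|w+v\|^2\big),$$

that is,

$$a\|v\|^2+(a-b)\langle w,v\rangle\le r\|v\|.\tag{6}$$

The choice $\beta=\alpha$ proves (4).

If $v=0$, then (5) follows from $\Phi(r,\|w\|)\ge\|w\|$. Otherwise let $s=\langle w,v\rangle/\|v\|$ and $t=\sqrt{\|w\|^2-s^2}$, so that

$$\|y^+-\xi\|^2=\|w+v\|^2=(s+\|v\|)^2+t^2.$$

Dividing (6) by $\|v\|$ shows that $s\le s+\|v\|\le(r+bs)/a$. Consequently

$$\|y^+-\xi\|^2\le\max\left\{s^2+t^2,\ \Big(\frac{r+bs}a\Big)^2+t^2\right\}\le\Phi(r,\|w\|)^2.\qquad\square$$

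In the differentiable case, (4) appears in the proof of [2, Theorem 3.1]. The improvement comes from (5).

### 3.2 Convergence of the algorithm

Define $\rho(\alpha)=\Phi(R(\alpha),\Lambda)$, namely

$$\rho(\alpha)=\begin{cases}\dfrac{R(\alpha)+b\Lambda}{a}&\text{if }(a^2-b^2)\Lambda\le bR(\alpha),\\[2ex]\sqrt{\Lambda^2+\dfrac{R(\alpha)^2}{a^2-b^2}}&\text{otherwise.}\end{cases}\tag{7}$$

In particular, $\rho(\beta)=\Lambda+r_1(\beta)$.

**Theorem 3.1.** *Suppose that (MD), (LD) and (LB) hold. If $\alpha>-\tau$ and $\rho(\alpha)<1$, then (QEP) has a unique solution $\bar x$, and from any starting point the algorithm satisfies*

$$\|x^{k+1}-\bar x\|\le\rho(\alpha)\|x^k-\bar x\|\qquad\forall\,k\in\mathbb N.\tag{8}$$

*Proof.* As in [4], we obtain existence from the map that solves the problem with a frozen feasible set. Since $r_1(\alpha)\le\rho(\alpha)<1$, inequality (4) shows that $y_\alpha(\cdot,z)$ has a unique fixed point $E(z)$. By Proposition 2.1 b), also $E(z)=y_\beta(E(z),z)$, and the solutions of (QEP) are the fixed points of $E$.

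Given $z$ and $z'$, assumption (LB) yields

$$\|y_\beta(E(z'),z)-E(z')\|=\|y_\beta(E(z'),z)-y_\beta(E(z'),z')\|\le\Lambda\|z-z'\|.$$

Apply (5) with $\xi=E(z')$. Since $\Phi$ is monotone and homogeneous, every $x$ satisfies

$$\|y_\alpha(x,z)-E(z')\|\le\rho(\alpha)\max\{\|x-E(z')\|,\ \|z-z'\|\}.\tag{9}$$

Taking $x=E(z)$ and using $\rho(\alpha)<1$, we find $\|E(z)-E(z')\|\le\rho(\alpha)\|z-z'\|$. Hence $E$ has a unique fixed point $\bar x$. Finally, (9) with $x=z=x^k$ and $z'=\bar x$ is (8). □

We now look for the largest $\Lambda$ that some $\alpha$ can handle. If $\tau+\nu\le0$, then $R(\alpha)\ge\alpha-\nu\ge a$, so neither (1) nor $\rho(\alpha)<1$ can hold. Suppose therefore that $\mu:=\tau+\nu>0$, and set

$$M=\sqrt{\tau^2+2\tau\nu+L^2},\qquad\sigma=\frac{\sqrt{b^2+2b\mu+M^2}+\sqrt{b^2-2b\mu+M^2}}2,\qquad\alpha_0=\frac{\sigma^2}\mu-\tau,$$

$$\alpha^*=\max\{\alpha_0,0\},\qquad\kappa=\begin{cases}\mu/\sigma&\text{if }\alpha_0\ge0,\\ \sqrt{1-L^2/(\tau^2-b^2)}&\text{if }\alpha_0<0.\end{cases}\tag{10}$$

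None of these numbers depends on $\Lambda$. By part a) below, the second case in (10) can occur only if both $\beta$ and $\nu$ are negative.

**Lemma 3.2.** *Suppose $\mu>0$. Then:*

*a) $\alpha_0\ge\max\{\beta,\nu\}$, and $\alpha^*=\beta$ implies $\kappa=1$;*

*b) if $\alpha\ge0$ and $\alpha>\beta$, then $(\alpha-\nu)(a^2-b^2)-aR(\alpha)^2$ has the sign of $\alpha-\alpha_0$;*

*c) $\kappa$ is well defined and lies in $(0,1]$, and $a=\alpha^*+\tau$ and $\nu'=a\kappa^2-\tau$ satisfy*

$$R(\alpha^*)^2=(1-\kappa^2)(a^2-b^2),\qquad\nu\le\nu'\le L,\qquad\alpha^*(\nu'-\nu)=0.$$

*Proof.* Let $P\ge Q$ be the two square roots in the definition of $\sigma$, and let $a_0=\sigma^2/\mu$.

a) Since $M^2-\mu^2=L^2-\nu^2\ge0$, we have $P\ge b+\mu$ and $Q\ge|b-\mu|$. Hence $a_0\ge\sigma\ge\max\{b,\mu\}$. If $\alpha^*=\beta$, then $\alpha_0=\beta\ge0$ and $a_0=\sigma$, so that $\sigma=\mu$ and $\kappa=1$.

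b) From $P^2-Q^2=4b\mu$ we get $(P-Q)/2=b\mu/\sigma$. Then $P^2+Q^2=2(b^2+M^2)$ becomes

$$b^2+M^2=\mu\,(a_0+b^2/a_0).\tag{11}$$

For $\alpha\ge0$ we have $R(\alpha)^2=a^2-2a\mu+M^2$, and therefore

$$(\alpha-\nu)(a^2-b^2)-aR(\alpha)^2=\mu a^2-(b^2+M^2)a+\mu b^2=\mu(a-a_0)(a-b^2/a_0).$$

The last factor is positive because $a>b\ge b^2/a_0$.

c) If $\alpha_0\ge0$, then $a=a_0$, $\kappa^2=\mu/a_0\in(0,1]$ and $\nu'=\nu$. By (11),

$$R(\alpha_0)^2=a_0^2-2a_0\mu+M^2=(1-\mu/a_0)(a_0^2-b^2).$$

If $\alpha_0<0$, then $a=\tau>b$, and b) with $\alpha=0$ gives

$$\frac{\tau L^2}{\tau^2-b^2}<-\nu<\tau.$$

Thus $\kappa\in(0,1]$ and $\nu'=-\tau L^2/(\tau^2-b^2)\in(\nu,0]$. The identity for $R(0)^2=L^2$ is the definition of $\kappa$. □

**Theorem 3.2.** *Suppose that (MD), (LD) and (LB) hold with $\tau+\nu>0$ and $\Lambda<\kappa$. Then (QEP) has a unique solution $\bar x$, and from any starting point the algorithm with $\alpha=\alpha^*$ satisfies*

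$$\|x^{k+1}-\bar x\|\le\sqrt{1-\kappa^2+\Lambda^2}\ \|x^k-\bar x\|\qquad\forall\,k\in\mathbb N.$$

*Proof.* If $\alpha^*>\beta$, Lemmas 3.1 and 3.2 c) give $\rho(\alpha^*)^2\le\Lambda^2+1-\kappa^2<1$. If $\alpha^*=\beta$, then $\kappa=1$ and $R(\alpha^*)=0$, so $\rho(\alpha^*)=\Lambda$ and the same bound holds. Theorem 3.1 completes the proof. □

**Remark 3.1. (Comparison with (1))** Let $\mu>0$ and $\beta\ge0$. Then $Q=R(\beta)$ and $\kappa=(P-Q)/(2b)$, hence

$$\kappa-(1-r_1(\beta))=(\sigma-b)/b\ge0,$$

with strict inequality if $|\nu|<L$. The ratio of the two thresholds can be arbitrarily large. Indeed, (11) and $r_1(\beta)^2\ge1-\mu^2/M^2$ give

$$\kappa\ge\frac{\mu}{\sqrt{b^2+M^2}},\qquad1-r_1(\beta)\le\frac{\mu^2}{M^2}.$$

For $b\le M$ the new threshold is at least $\mu/(\sqrt2M)$, whereas the old one is at most $(\mu/M)^2$ and may be negative.

### 3.3 Sharpness

Fix $\tau\ge0$, $|\nu|\le L$, $\beta>-\tau$ and $\Lambda>0$. We call a problem *admissible* if it satisfies the standing assumptions, (MG), (LG) and (LB) with these constants.

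We identify $\mathbb R^4$ with $\mathbb C^2$, with $\langle x,y\rangle=\operatorname{Re}x^*y$. Numerical subscripts denote complex coordinates. The construction combines a scaled rotation and a translated subspace, as in [6, Theorem 3.6], with a badly conditioned quadratic term that produces the dependence on $\beta$.

**Lemma 3.3.** *Let $\alpha>-\tau$, and let $A\in\mathbb C^{2\times2}$ satisfy $\|A\|\le L$ and $\langle Ax,x\rangle\ge\nu\|x\|^2$ for all $x$. Suppose that $u,d\in\mathbb C^2$ satisfy $\|u\|=1$, $d_2\ne0$ and*

$$\frac{\big|ad_1-[(\alpha I-A)u]_1\big|^2}{b^2}+|d_2|^2<\Lambda^2.\tag{12}$$

*Then there is $D\in\mathbb C^{2\times2}$ with $Du=d$ such that, for every $c\in\mathbb C^2$, some admissible problem has $y_\alpha(x,x)=Dx+c$ for all $x$.*

*Proof.* Given $\varepsilon>0$, define $J\in\mathbb C$ by $\varepsilon Jd_2=(a+\varepsilon)d_1-[(\alpha I-A)u]_1$. Given $g_1,g_2\in\mathbb C$, set

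$$h(y)=\frac\tau2\|y\|^2+\frac\varepsilon2|y_1-Jy_2|^2-\operatorname{Re}(\bar g_1y_1),$$

$$f(x,y)=\langle Ax,y-x\rangle+h(y)-h(x),\qquad C(z)=\mathbb C\times\{d_2\,u^*z+g_2\}.$$

The standing assumptions, (MG) and (LG) hold. For any $\gamma>-\tau$, the coordinates of $y_\gamma(x,z)$ are

$$y_2=d_2\,u^*z+g_2,\qquad y_1=\frac{[(\gamma I-A)x]_1+\varepsilon Jy_2+g_1}{\gamma+\tau+\varepsilon}.$$

With $\gamma=\alpha$ and $z=x$ this has the form $Dx+c$. The matrix $D$ does not depend on $(g_1,g_2)$ and maps $u$ to $d$, while $c$ ranges over $\mathbb C^2$ as $(g_1,g_2)$ does.

With $\gamma=\beta$, the squared Lipschitz constant with respect to $z$ is $|\varepsilon Jd_2|^2/(b+\varepsilon)^2+|d_2|^2$. It tends to the left-hand side of (12) as $\varepsilon\downarrow0$, so (LB) holds for small $\varepsilon$. □

**Theorem 3.3.** *The following statements hold in $\mathbb R^4$.*

*a) For any $\alpha>-\tau$ and $\rho'<\rho(\alpha)$, there are an admissible problem solved by $0$ and a point $x^0$ such that $\|x^1\|>\rho'\|x^0\|$.*

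*b) Suppose $\tau+\nu>0$ and $\max\{0,\nu\}\le\alpha\le\alpha_0$. For any $\rho'\in(0,1]$ with $\rho'<\rho(\alpha)$, there are an admissible problem solved by $0$ and a point $x^0\ne0$ such that $\|x^k\|\ge(\rho')^k\|x^0\|$ for all $k$.*

*c) If $\tau+\nu>0$ and $\Lambda>\kappa$, then some admissible problem has infinitely many solutions and another has none.*

*Proof.* Write $R=R(\alpha)$. For $\theta\in[\nu,L]$ the matrix

$$A_\theta=\begin{pmatrix}\theta&-\sqrt{L^2-\theta^2}\\ \sqrt{L^2-\theta^2}&\theta\end{pmatrix}$$

meets the requirements of Lemma 3.3.

a) Take $A=A_\nu$ if $\alpha\ge0$ and $A=A_L$ otherwise. Then $\alpha I-A$ is $R$ times an orthogonal matrix, so $(\alpha I-A)u=(R,0)$ for some unit vector $u$. By (3), there are real $s$ and $t\ne0$ with $s^2+t^2<\Lambda^2$ such that $d=((R+bs)/a,\,t)$ has norm larger than $\rho'$. The left-hand side of (12) equals $s^2+t^2$. Apply Lemma 3.3 with $c=0$ and take $x^0=u$.

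b) If $R/a\ge\rho'$, let $\ell=0$. Otherwise choose $\ell\in(0,\Lambda)$ with $\Phi(R,\ell)=\rho'$, which is possible by continuity. Let $(s,t)$ be a maximizer for $\Phi(R,\ell)$ with $s$ as in Lemma 3.1, and put

$$d=((R+bs)/a,\,t),\qquad\hat\rho=\|d\|\ge\rho'.$$

We claim that

$$0\le\alpha-\nu\le Rd_1/\hat\rho.$$

In the first case of Lemma 3.1 we have $d_1=\hat\rho$, and $\alpha-\nu\le R$ always holds. In the second case $a>b$, $\hat\rho=\rho'\le1$ and $d_1=aR/(a^2-b^2)$. Lemma 3.2 b) then gives $\alpha-\nu\le Rd_1\le Rd_1/\hat\rho$.

Hence there is $\omega\in\mathbb C$ with $|\omega|=1$ and $(\operatorname{Re}\omega)Rd_1/\hat\rho=\alpha-\nu$. Set $u=\bar\omega d/\hat\rho$ and $p=\alpha u-(R,0)$. Then

$$\langle p,u\rangle=\nu,\qquad\|p\|^2=\alpha^2-2\alpha(\alpha-\nu)+R^2=L^2.$$

Let $(p',p'')$ be the coordinates of $p$ in an orthonormal basis of $\mathbb C^2$ whose first vector is $u$. In that basis define

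$$A=\begin{pmatrix}p'&-\overline{p''}\\ p''&\overline{p'}\end{pmatrix}.$$

Then $Au=p$, $A+A^*=2\nu I$ and $A^*A=L^2I$. The left-hand side of (12) equals $s^2+t^2<\Lambda^2$. If $d_2=0$, perturb the unit vector $u$ slightly, keeping $A$ and the relation $d=\hat\rho\omega u$, so that $d_2\ne0$ and (12) still holds. Lemma 3.3 with $c=0$ and $x^0=u$ gives $x^k=(\hat\rho\omega)^ku$.

c) Take $\alpha=\alpha^*$, $A=A_{\nu'}$ with $\nu'$ as in Lemma 3.2 c), and $d=u$. The left-hand side of (12) becomes $\|Bu\|^2$, where

$$B=\begin{pmatrix}(\tau+\nu')/b&-\sqrt{L^2-\nu'^2}/b\\0&1\end{pmatrix}.$$

By Lemma 3.2 c), we have $\tau+\nu'=a\kappa^2$ and

$$(1-\kappa^2)(a^2-b^2)=\alpha^2-2\alpha\nu'+L^2=a^2-2a^2\kappa^2+(\tau^2+2\tau\nu'+L^2).$$

Thus $\det B=a\kappa^2/b$, and the squares of the entries of $B$ add up to

$$\frac{\tau^2+2\tau\nu'+L^2+b^2}{b^2}=\kappa^2+\Big(\frac{a\kappa}b\Big)^2.$$

The singular values of $B$ are therefore $\kappa$ and $a\kappa/b$. Since $\kappa<\Lambda$, some unit vector $u$ with $u_2\ne0$ satisfies (12), and Lemma 3.3 provides $D$ with $Du=u$.

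By Proposition 2.1 b), the solutions of the corresponding problems are those of $(I-D)x=c$. There are infinitely many for $c=0$, and none for $c$ outside the range of the singular matrix $I-D$. □

**Remark 3.2.** Changing the parameter is necessary. Suppose $\tau+\nu>0$, $\beta\ge\max\{0,\nu\}$ and $1-r_1(\beta)<\Lambda<\kappa$. Part b) with $\rho'=1$ gives a uniquely solvable problem on which the algorithm with $\alpha=\beta$ fails, although it converges with $\alpha=\alpha^*$.

Theorem 3.3 does not decide the boundary case $\Lambda=\kappa$. Outside the range of b), it proves that $\rho(\alpha)$ is optimal only as a one-step factor.

The parameter cannot simply be taken very large, as the next example shows.

**Example 3.1.** In $\mathbb R^2=\mathbb C$, let $f(x,y)=\langle x,y-x\rangle$ and $C(z)=\{(p+i\Lambda)z:\ p\in[0,1]\}$ with $0<\Lambda<1$. For $\beta=1$ we have $y_\beta(x,z)=i\Lambda z$, so (LB) holds with $\Lambda<\kappa=1$. For $\alpha\ge1$ the iterates satisfy $x^{k+1}=(1-1/\alpha+i\Lambda)x^k$. If $\alpha$ is large, they diverge from every $x^0\ne0$.

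### 3.4 Special cases

**(EP)**

If $C$ is constant, then $\Lambda=0$ and $\rho(\alpha)=r_1(\alpha)$, as in [2].

**Lipschitz best responses**

If $\tau>0$, assumption (LB) with $\beta=0$ concerns the unregularized minima. For the Nikaido–Isoda bifunction of a game, these are the best responses. Condition (1) reads $\Lambda<1-L/\tau$ and so requires $L<\tau$. Theorem 3.2 only requires

$$\tau+\nu>0,\qquad\Lambda<\frac{\sqrt{4\tau^2+4\tau\nu+L^2}-L}{2\tau}.$$

For instance, if $\tau=2$, $\nu=0$ and $L=3$, then (1) fails for every $\Lambda$. On the other hand $\kappa=1/2$, and $\alpha^*=6$ gives a rate of at most $\sqrt{3/4+\Lambda^2}$.

**Separable bifunctions on moving boxes**

Let $f(x,y)=\sum_if_i(x,y_i)$ satisfy (MD) and (LD). Let $C(z)=X+T(z)$, where $X$ is a product of closed intervals and $T$ is $\lambda$-Lipschitz. If $m$ is the unconstrained minimizer of the regularized function and $P_X$ is the projection on $X$, then

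$$y_\beta(x,z)=m-(I-P_X)(m-T(z)).$$

Since $I-P_X$ is nonexpansive, (LB) holds with $\Lambda=\lambda$ for every $\beta>-\tau$. Letting $\beta\downarrow-\tau$ in Theorem 3.1 gives the rate

$$\sqrt{\lambda^2+r_1(\alpha)^2}\tag{13}$$

whenever this number is below one.

In [2, Example 3.1], where $\tau=6$ and $L=-\nu=4$, the choice $\alpha=0$ enlarges the range $\lambda<1/3$ to $\lambda<\sqrt5/3$. The nonsmooth problem of [2, Example 3.2], to which [2, Theorem 3.1] does not apply, is covered with $\alpha=1$.

**(QVI)**

Under the condition on projections recalled in the introduction, (LB) again holds with $\Lambda=\lambda$ for every $\beta>0$. If $\nu>0$, then $\kappa$ tends to the threshold $\nu/L$ of [4, 6] as $\beta\downarrow0$, and $\rho(\alpha)$ tends to (13). This is the degenerate case $b\to0$ of the analysis. By Theorem 3.3, neither the bound (13) nor the threshold $\nu/L$ is valid for general bifunctions under (LB) with a fixed $\beta$.

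## 4 Convergence under (LS)

### 4.1 Lipschitz behaviour at a solution

Once a solution is known to exist, the proof of (8) uses (LB) only there. This suggests a weaker assumption, which involves a single parametric convex program.

**Assumption (LS):** there are $K\subseteq\mathbb R^n$, $\bar x\in K$, $\beta>-\tau$ and $\Lambda\ge0$ such that $\|y_\beta(\bar x,z)-\bar x\|\le\Lambda\|z-\bar x\|$ for all $z\in K$.

The choice $z=\bar x$ shows that $\bar x$ solves (QEP). Conversely, (LB) implies (LS) with $K=\mathbb R^n$ at any solution.

The anchor assumption (EAS) of [2] asks for a closed convex set $K$ and a point $\bar x$ such that $\bar x\in C(z)\subseteq K$ for all $z\in K$ and $f(\bar x,\cdot)\ge0$ on $K$. By Proposition 2.1 b), it implies (LS) with $\Lambda=0$. Thus (LS) covers both settings of [2]. It also allows the constraints to rotate.

**Example 4.1.** Let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ $L$-Lipschitz, and let $C(z)=\{y:\ \langle c(z),y\rangle\le T(z)\}$. Suppose that $c$ is $L_c$-Lipschitz with $\|c(z)\|=1$, that $T$ is $L_T$-Lipschitz with $T(0)=0$, and that $F(0)=-mc(0)$ with $m\ge0$.

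For $\beta>0$, the point $y_\beta(0,z)$ is the projection of $mc(0)/\beta$ on $C(z)$. The projection of $mc(z)/\beta$ is $\min\{m/\beta,T(z)\}\,c(z)$, whose norm is at most $|T(z)|$. Hence (LS) holds with $\bar x=0$, $K=\mathbb R^n$ and $\Lambda=L_T+mL_c/\beta$.

If $c$ is not constant, (LB) fails for every $\beta>L$. Indeed, $x\mapsto x-F(x)/\beta$ is then onto, and the projections on two half-spaces with different unit normals have an unbounded difference.

### 4.2 Convergence of the algorithm

**Theorem 4.1.** *Let $\alpha,\beta>-\tau$ and let $\rho(\alpha)$ be given by (7).*

*a) Suppose that (MD), (LD) and (LS) hold with $\rho(\alpha)<1$. Suppose also that $K$ is a ball centred at $\bar x$, or that $C(z)\subseteq K$ for all $z\in K$. Then $\bar x$ is the only solution in $K$, and (8) holds for every $x^0\in K$.*

*b) Let $\tau\ge0$, $|\nu|\le L$, $\Lambda>0$ and $0<\rho'<\rho(\alpha)$. There is a problem in $\mathbb R^4$ satisfying the standing assumptions, (MG), (LG) and (LS) with these constants, $K=\mathbb R^4$ and $\bar x=0$, for which some $x^0\ne0$ gives $\|x^k\|\ge(\rho')^k\|x^0\|$ for all $k$.*

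*Proof.* a) Inequality (5) with $\xi=\bar x$ and $z=x$ gives $\|y_\alpha(x,x)-\bar x\|\le\rho(\alpha)\|x-\bar x\|$ for every $x\in K$. This excludes other solutions in $K$. Either condition on $K$ keeps the iterates in $K$, so (8) follows.

b) Write $R=R(\alpha)$. Let $\zeta=\nu+i\sqrt{L^2-\nu^2}$ if $\alpha\ge0$ and $\zeta=L$ otherwise, so that $\alpha-\zeta=R\omega$ for some $\omega$ with $|\omega|=1$. By (3), there are $s,t\ge0$ and a small $\varepsilon>0$ such that

$$s^2+t^2+(\varepsilon bs)^2\le\Lambda^2,\qquad\Big(\frac{R+bs}{a+\varepsilon}\Big)^2+t^2\ge(\rho')^2.\tag{14}$$

On $\mathbb C^2$ consider

$$f(x,y)=\langle\zeta x,y-x\rangle+h(y)-h(x),\qquad h(y)=\frac\tau2\|y\|^2+\frac\varepsilon2\big|y_1-\varepsilon^{-2}y_2\big|^2,$$

$$C(z)=\big\{\omega z_1\,(p+it,\ \varepsilon bs)\ :\ 0\le p\le s+(R+bs)/a\big\}.$$

The standing assumptions, (MG) and (LG) hold. If $z_1=0$, then $C(z)=\{0\}$ and the inequality in (LS) is trivial. Suppose $z_1\ne0$. The coordinate $y_2$ is constant on $C(z)$, so $y_\gamma(x,z)$ minimizes

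$$\frac{\gamma+\tau+\varepsilon}2|y_1|^2-\big\langle(\gamma-\zeta)x_1+bs\,\omega z_1,\ y_1\big\rangle,\qquad y_1=\omega z_1(p+it).$$

For $x=0$ and $\gamma=\beta$ the minimum is at $p=bs/(b+\varepsilon)\le s$. Hence (LS) follows from the first inequality in (14).

For $x=z$ and $\gamma=\alpha$ the minimum is at $p=(R+bs)/(a+\varepsilon)$. Hence $|x_1^{k+1}|\ge\rho'|x_1^k|$ by the second inequality in (14). It suffices to take $x^0=(1,0)$. □

**Remark 4.1.** Under (EAS) we have $\rho(\alpha)=r_1(\alpha)$, so part a) contains [2, Theorem 4.1]. Under (MD), (LD) and (LS) with $K=\mathbb R^n$ and $\Lambda>0$, the two parts identify the convergent parameters up to the boundary $\rho(\alpha)=1$. The algorithm converges on every problem of the class if $\rho(\alpha)<1$, and it diverges on some problem if $\rho(\alpha)>1$.

## References

[1] S. Adly, M.G. Cojocaru, B.K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, arXiv:2311.13092 (2023).

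[2] G. Bigi, M. Passacantando, Convergence of the fixed point algorithm for quasi-equilibria, Technical Report, Dipartimento di Informatica, Università di Pisa (2018).

[3] M. Jardim, C. Sagastizábal, M. Solodov, Solving quasi-variational inequalities using the progressive decoupling of linkages, arXiv:2608.27694 (2026).

[4] Y. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete and Continuous Dynamical Systems* **31** (2011) 1383–1396.

[5] M.A. Noor, W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, *Le Matematiche* **49** (1994) 313–331.

[6] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, arXiv:1909.02934 (2019).

[7] Y. Yao, L.O. Jolaoso, Y. Shehu, Linear convergence results for inertial type projection algorithm for quasi-variational inequalities, arXiv:2404.13912 (2024).
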